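\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofin}[1]{\par\noindent{\small Proved in Appendix~\ref{#1}.}\par\medskip}

\title{Minimax Acceleration under Hessian Variation:\\ The Exponents $2$, $\sqrt2$ and $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large $\kappa=L/\mu$, the best first-order method reduces the distance to the minimizer like $\exp(-cN/\sqrt\kappa)$, with $c=2$ on quadratics and $c=1$ on all smooth strongly convex functions. We show that a third exponent governs the range in between. Let the Hessian vary in a band of width $\delta$ above an unknown matrix. As $\kappa\to\infty$, the minimax exponent over all deterministic first-order methods satisfies
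\[
c\to2\iff\delta\ll\mu,\qquad
c\to\sqrt2\iff\mu\ll\delta\ll L,\qquad
c\to1\iff\delta/L\to1 .
\]
The middle value is attained by an explicit three-step momentum method. The matching lower bound comes from a new hard function whose Hessian stays within $O(\mu)$ of that of the classical quadratic chain. The same function determines the gradient complexity of objectives with $\rho$-Lipschitz Hessian, including its leading constant: reducing the distance from $R_0$ to $R_1$, where $R_1\le\mu/\rho\le R_0\le L/\rho$, takes
\[
(1+o(1))\sqrt\kappa\Bigl(\frac1{\sqrt2}\log\frac{\rho R_0}{\mu}+\frac12\log\frac{\mu}{\rho R_1}\Bigr)
\]
oracle calls as $\kappa$ and $R_0/R_1$ tend to infinity.
\end{abstract}

\section*{Introduction}

On quadratics with spectrum in $[\mu,L]$, the optimal dimension-free contraction per gradient call is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/\mu$ \cite{Nem92}. On all $L$-smooth $\mu$-strongly convex functions it is $1-1/\sqrt\kappa$ \cite{DT22,TM}. If the optimal factor is written as $\exp(-c/\sqrt\kappa)$, these results give $c\to2$ and $c\to1$. The two classes differ only in whether the Hessian may vary. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT1} quantify what such variation does to methods with the Chebyshev residual. We ask what it does to the best possible method.

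Suppose that, for some matrix $H$ unknown to the method,
\[
\mu I\preceq H\preceq\nabla^2f(x)\preceq H+\delta I\preceq LI\qquad\text{for all }x .
\]
The values $\delta=0$ and $\delta=L-\mu$ give the two classical problems. Let $c(\mu,L,\delta)$ be the minimax exponent over all deterministic methods, which may be adaptive and may use function values and unlimited memory. Our main result is
\[
c(\mu,L,\delta)\to\sqrt2\qquad\text{whenever}\qquad \delta/\mu\to\infty,\quad\delta/L\to0 .
\]
So the factor two between the classical problems is lost in two separate steps of $\sqrt2$. The first occurs when the Hessian variation reaches the scale $\mu$, and no method can avoid it. The second occurs only at the scale $L$. Between these scales, additional variation costs nothing to leading order.

The exponent $\sqrt2$ also appears in a standard class. For objectives with $\rho$-Lipschitz Hessian, it is the optimal exponent at distances between $\mu/\rho$ and $L/\rho$ from the minimizer. The Chebyshev exponent $2$ becomes available only below $\mu/\rho$.

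We prove: (1) an explicit rate, for all $\mu,L,\delta$, for a three-step momentum method, with exponent tending to $\sqrt2$ as $\delta/L\to0$; (2) a faster heavy-ball rate when $\delta=O(\mu)$; (3) the existence of a hard function with Hessian variation $O(\mu)$ and exponent arbitrarily close to $\sqrt2$; (4) necessary and sufficient conditions for each of the limits $2$, $\sqrt2$ and $1$ (Theorem~\ref{thm:main}); and (5) the sharp two-phase complexity for objectives with Lipschitz Hessian (Theorem~\ref{thm:lip}). All proofs are in the appendices.

\paragraph{Related work.}
The starting point is \cite[Theorem~4.3 and Corollary~5.4]{PT1}, which gives the exact worst-case response of two Chebyshev realizations to Hessian drift. That bound implies $c\to2$ for $\delta\ll\mu$, and the exponent it provides tends to zero for $\delta\gg\mu$. The sequels \cite{PT2,PT3} optimize the first-order response among realizations of the Chebyshev residual. Here neither the residual nor the form of the method is prescribed.

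The quadratic lower bound is due to Nemirovsky \cite{Nem92}; we use the chain of \cite[Sec.~2.1.4]{Nes04}. The lower bound for the full class is due to Drori and Taylor \cite{DT22} and is matched in \cite{TM,ITEM}. It implies $c\to1$ for $\delta/L\to1$, but its hard function has Hessian variation of order $L$. For $\mu\ll\delta\ll L$ these results leave the range $1\le c\le2$, and we know of no earlier improvement on either side. Complexity separation for sums \cite{Iva20} assumes a separate oracle for each summand; our methods see only $f$ and $\nabla f$.

The closest antecedents of the factor $\sqrt2$ concern particular dynamics. For the heavy-ball flow, the best decay exponent is $\sqrt\mu$ on quadratics and $\sqrt{\mu/2}$ on strongly convex functions; see Aujol, Dossal and Rondepierre \cite{ADR22} and \cite[Theorem~3.1 and Corollary~3.2]{PT4}. The latter paper also shows that two-step momentum methods need a half-step extrapolation to accelerate on the full class, and that this halves the admissible stepsize. Our three-step method applies that correction only at low frequencies. Our lower bound shows that the loss seen in the flow is unavoidable for every deterministic method. The rate $1-\sqrt{2/\kappa}$ of \cite{C2M} is a different quantity: it is the asymptotic rate on each fixed $C^2$ function and is not uniform over a class.

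Polyak's heavy ball \cite{Pol64} does not accelerate on the full class \cite{GTD}. Orvieto \cite{Orv26} proves that it does accelerate under a Lipschitz Hessian and a bound on the initial gap, using an energy whose defect is a trapezoidal-rule error. Theorem~\ref{thm:hblip} combines that idea with a discrete form of the energy of \cite{ADR22} to reach the optimal constant. Our other upper bounds use the weighted off-by-one inequality of \cite{LRP16}, and the passage from chains to arbitrary methods is the standard one of \cite{NY83,CDHS20}.

\section{Function classes and the minimax exponent}\label{sec:setting}

Fix $0<\mu<L$ and $0\le\delta\le L-\mu$, and put $\kappa=L/\mu$.

\begin{definition}[Bounded Hessian variation]
The class $\F(\mu,L,\delta)$ consists of the functions on a real Hilbert space of the form
\[
f(x)=\tfrac12\ip{x}{Hx}+h(x),\qquad \mu I\preceq H\preceq(L-\delta)I,
\]
where $h$ is convex and $\nabla h$ is $\delta$-Lipschitz.
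\end{definition}

For $C^2$ functions this is the condition in the introduction. The three parameters add under sums and scale under positive multiples. The class is preserved by restriction to a subspace. It grows when $\mu$ decreases or $L$ increases. It also grows when $\delta$ is raised to $\delta'\le L-\mu$: replace $H$ by $\min\{H,L-\delta'\}$ and move the difference into $h$.

A \emph{method} knows the class parameters and a starting point $x_0\in\R^d$. It makes $N$ calls to the oracle $x\mapsto(f(x),\nabla f(x))$ and returns $x_N$. The queries and the output are arbitrary deterministic functions of the earlier answers.

\begin{definition}[Minimax exponent]
Let
\[
\mathcal R_N=\inf_{\rm methods}\ \sup\frac{\|x_N-x^\star\|}{\|x_0-x^\star\|},
\qquad
c(\mu,L,\delta)=-\sqrt\kappa\,\lim_{N\to\infty}\frac{\log\mathcal R_N}{N}.
\]
The supremum is over all $d$, all $f\in\F(\mu,L,\delta)$ on $\R^d$ with minimizer $x^\star$, and all $x_0\ne x^\star$.
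\end{definition}

The limit exists because restarting gives $\mathcal R_{N+M}\le\mathcal R_N\mathcal R_M$. Lower bounds rest on the following standard lemma.

\begin{lemma}[Resisting rotation]\label{lem:rotate}
Let $F$ be differentiable and $\mu$-strongly convex on a Euclidean space $W$, with minimizer $x^\star$. Let $\{0\}=W_0\subset W_1\subset\cdots$ be subspaces with $\nabla F(W_t)\subset W_{t+1}$. For every method with $N$ calls started at $0$ there is a linear isometry $U:W\to\R^d$, $d=\dim W+N+1$, such that on
\[
f(x)=F(U^\top x)+\tfrac\mu2\bigl(\|x\|^2-\|U^\top x\|^2\bigr)
\]
the output satisfies $\|x_N-Ux^\star\|\ge\operatorname{dist}(x^\star,W_N)$.
\end{lemma}
\proofin{app:setting}

Let $V_t\subset\ell^2$ be the span of the first $t$ coordinate vectors, and let $P_t$ be the projection onto $V_t$. For $0<a<1$ put
\[
w_s=(1-a)^s,\qquad w=(w_s)_{s\ge1},\qquad r_t=\|w-P_tw\|=(1-a)^t\|w\| .
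\]
An \emph{$a$-chain} is a differentiable function $F$ on $\ell^2$ with $\nabla F(w)=0$ and $\nabla F(V_t)\subset V_{t+1}$ for all $t\ge0$. Nonnegative combinations of $a$-chains are $a$-chains.

\begin{corollary}[Chain bound]\label{cor:chain}
If $\F(\mu,L,\delta)$ contains an $a$-chain, then $\mathcal R_N\ge(1-a)^N$ for every $N$.
\end{corollary}
\proofin{app:setting}

\section{Momentum methods and their upper bounds}\label{sec:upper}

For $\vartheta\in[0,1]$, let $\nu(\vartheta)\in[0,1]$ be the solution of
\[
\frac{\nu^4}{1+2\nu-2\nu^3}=\vartheta .
\]
The left side increases strictly from $0$ to $1$, so $\nu$ is continuous and increasing, with $\nu(0)=0$ and $\nu(1)=1$. Given $\delta>0$, take $\nu=\nu(\delta/(L-\mu))$ and set
\[
\kappa_\nu=1+2(1+\nu)(\kappa-1),\qquad
q=\frac{\sqrt{\kappa_\nu}-1}{\sqrt{\kappa_\nu}+1},\qquad
q_1=q\,\frac{1-\nu}{1+\nu},\qquad q_2=\frac q{1+2\nu},
\]
\[
m=\frac{(1-q)(1-q^2)(1-q_1)}{1-q_2},\qquad
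\gamma=\frac2{L+\mu}\Bigl(m+q(1+q)\frac{1+2\nu}{(1+\nu)^2}\Bigr).
\]
With $g_t=\nabla f(x_t)$ for $t\ge0$, $g_{-1}=0$ and $x_{-2}=x_{-1}=x_0$, the method is
\begin{equation}\label{eq:method}
x_{t+1}=x_t+(q+q^2+q_1+m-1)(x_t-x_{t-1})-q^3q_1(x_{t-1}-x_{t-2})-\gamma(g_t-q_2g_{t-1}).
\end{equation}

\begin{theorem}[Three-step method]\label{thm:three}
There is $C=C(\mu,L,\delta)$ such that \eqref{eq:method} satisfies
\[
\|x_N-x^\star\|\le Cq^N\|x_0-x^\star\|
\]
for all $f\in\F(\mu,L,\delta)$ and all $N$. In particular, $c(\mu,L,\delta)\ge\sqrt{2/(1+\nu)}$.
\end{theorem}
\proofin{app:upper}

For $\delta\ll L$ this is the Chebyshev rate of a problem with condition number about $2\kappa$. When $\delta$ is comparable to $\mu$, a retuned heavy ball is faster.

\begin{theorem}[Heavy ball for small variation]\label{thm:hb}
For every fixed $D>0$,
\[
\liminf_{\kappa\to\infty}c(\mu,L,D\mu)\ge\frac{2}{\sqrt{1+\sqrt{D/(1+D)}}} .
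\]
Every smaller exponent is attained by a heavy-ball method once $\kappa$ is large.
\end{theorem}
\proofin{app:upper}

\section{The nearly quadratic chain and its lower bound}\label{sec:chain}

The classical quadratic $a$-chain has smoothness about $4$ and strong convexity about $a^2$. The next theorem nearly doubles the strong convexity, keeps the same minimizer, and lets the Hessian vary by only $O(a^2)$.

\begin{theorem}[Nearly quadratic chain]\label{thm:chain}
For every $\epsilon\in(0,1)$ there is $C\ge2$ such that, for every $0<a\le1/C$, there is an $a$-chain
\[
F_1\in\F\bigl((2-\epsilon)a^2,\ 4+Ca^2,\ Ca^2\bigr).
\]
For $n\ge1/a$, the restriction of $F_1$ to $V_n$ is $C^\infty$, its Hessian is $(Ca^2/r_n)$-Lipschitz, and its minimizer lies within $Cr_n$ of $w$.
\end{theorem}
\proofin{app:chain}

We describe the core of the construction. Let $\epsilon\le1/100$ and $a\le\epsilon^2$. Put $q=1-a$, $w_s=q^s$ for all $s\in\mathbb Z$, and
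\[
\theta=1-9\epsilon,\qquad \ell=\lceil\epsilon/a\rceil,\qquad
\eta_j=\frac2\ell\sin^2\frac{\pi j}{\ell}\quad(0\le j\le\ell),
\]
with $\eta_j=0$ for all other $j$. These weights sum to one. Define
\[
(Ky)_s=\sum_j\eta_jq^jy_{s-j},\qquad
\beta=\sum_j\eta_jq^{2j},\qquad
g=\frac{a}{1-\theta\beta(1+q)/4}.
\]
Then $Kw=w$ and $2a/(1+14\epsilon)\le g\le2a$. A finitely supported sequence $(x_s)_{s\ge1}$ is extended by $x_s=w_s$ for $s\le0$. The stretch and the midpoint of link $s$ are
\[
p_s=x_s-x_{s+1},\qquad m_s=\tfrac12(x_s+x_{s+1}).
\]
The quadratic chain has energy $\frac12\sum_{s\ge0}p_s^2=\max_u\sum_{s\ge0}(u_sp_s-\frac12u_s^2)$, where $u_s$ is the tension in link $s$. We add one term:
\begin{equation}\label{eq:G}
G(x)=\sup_u\sum_{s\ge0}\Bigl(u_sp_s-\tfrac12u_s^2-\alpha_sm_su_s\Bigr),
\qquad
\alpha_s=\frac\theta2\Bigl(g-\frac{(Ku)_s}{w_s}\Bigr).
\end{equation}
Here $(u_s)_{s\ge0}$ is finitely supported and $u_s=gw_s$ for $s<0$.

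The expression is affine in $x$, so $G$ is convex. The coefficient $\alpha_s$ depends only on earlier tensions, so the chain property survives. Since $\alpha$ is a smooth average and $m_sp_s=\frac12(x_s^2-x_{s+1}^2)$ telescopes, the new term changes the Hessian by only $O(a^2)$. Yet at $x=w$ the tension is $gw\approx2aw$, twice that of the quadratic chain, and it balances twice as much strong convexity. The proof makes these statements precise on a bounded set and then extends $G$ to the whole space.

\section{The three exponents}\label{sec:main}

We combine $F_1$ with the two known hard functions, normalized to have the same minimizer. The first is Nesterov's quadratic. The second is a stationary version of the function of Drori and Taylor \cite{DT22}.

\begin{lemma}[The classical chains]\label{lem:classical}
For $0<a\le1/2$ there are a quadratic $a$-chain $F_0\in\F(a^2,4+2a^2,0)$ and an $a$-chain $F_2\in\F(4a^2,4,4-4a^2)$.
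\end{lemma}
\proofin{app:main}

\begin{theorem}[Minimax exponent under Hessian variation]\label{thm:main}
Consider any sequence of parameters $(\mu,L,\delta)$ with $\kappa\to\infty$, and write $c=c(\mu,L,\delta)$.
\begin{enumerate}
\item[(a)] If $\delta/\mu\to D<\infty$, then, with an absolute constant $c_0>0$,
\[
\frac{2}{\sqrt{1+\sqrt{D/(1+D)}}}\le\liminf c\le\limsup c\le\frac2{\sqrt{1+c_0\min\{D,1\}}} .
\]
\item[(b)] If $\delta/\mu\to\infty$ and $\delta/L\to\vartheta$, then
\[
\sqrt{\frac2{1+\nu(\vartheta)}}\le\liminf c\le\limsup c\le\sqrt{\frac2{1+\vartheta}} .
\]
\end{enumerate}
Consequently, $c\to2$ if and only if $\delta/\mu\to0$; $c\to\sqrt2$ if and only if $\delta/\mu\to\infty$ and $\delta/L\to0$; and $c\to1$ if and only if $\delta/L\to1$.
\end{theorem}
\proofin{app:main}

Thus Hessian variation equal to any fixed fraction of $\mu$ rules out the Chebyshev exponent for every method. Conversely, if the variation is at most a fixed fraction less than one of $L$, method \eqref{eq:method} beats the Drori--Taylor exponent.

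\section{Objectives with Lipschitz Hessian}\label{sec:lip}

Let $\mathcal G(\mu,L,\rho)$, $\rho>0$, be the class of $C^2$ functions on Euclidean spaces with $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$.

\begin{theorem}[Heavy ball with exponent $\sqrt2$]\label{thm:hblip}
For every $\epsilon\in(0,1/10)$ there is $C$ with the following property. Let $\kappa\ge C$ and
\[
a=(1-2\epsilon)\sqrt{2/\kappa},\qquad q=1-a,\qquad\gamma=4(1-\epsilon)^2q^4/L .
\]
If $f\in\mathcal G(\mu,L,\rho)$ and $f(x_0)-f(x^\star)\le\mu L^2/(C\rho^2)$, then the iteration
$x_{t+1}=x_t+q^3(x_t-x_{t-1})-\gamma\nabla f(x_t)$ with $x_{-1}=x_0$ satisfies
\[
\mu\|x_N-x^\star\|^2\le Ce^{-2(1-\epsilon)aN}\bigl(f(x_0)-f(x^\star)\bigr).
\]
\end{theorem}
\proofin{app:lip}

Let $\mathcal N$ be the least number of calls with which some method guarantees $\|x_N-x^\star\|\le R_1$, in every dimension, for all $f\in\mathcal G(\mu,L,\rho)$ with $\|x_0-x^\star\|\le R_0$.

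\begin{theorem}[Sharp gradient complexity]\label{thm:lip}
Let $0<R_1\le R_0\le L/\rho$, let $\bar R$ be the point of $[R_1,R_0]$ nearest to $\mu/\rho$, and put
\[
\mathcal N_0=\sqrt\kappa\Bigl(\frac1{\sqrt2}\log\frac{R_0}{\bar R}+\frac12\log\frac{\bar R}{R_1}\Bigr).
\]
For every $\epsilon>0$ there is $C=C(\epsilon)$ such that, whenever $\kappa\ge C$,
\[
(1-\epsilon)\mathcal N_0-C\sqrt\kappa\ \le\ \mathcal N\ \le\ (1+\epsilon)\mathcal N_0+C\sqrt\kappa .
\]
\end{theorem}
\proofin{app:lip}

The upper bound uses a short run of Nesterov's method, then the heavy ball above, then the Chebyshev recurrence. The lower bound shows that the radius $\mu/\rho$, below which \cite{PT1} guarantees the Chebyshev exponent, cannot be improved in order by any other method.

\section*{Conclusion}

Under Hessian variation of size $\delta$, the optimal accelerated exponent has three plateaus, $2$, $\sqrt2$ and $1$, with transitions at $\delta\asymp\mu$ and $\delta\asymp L$. For objectives with Lipschitz Hessian, the first two plateaus give the gradient complexity to leading order from any initial distance up to $L/\rho$.

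Inside the two transitions our upper and lower bounds do not match, and the exact exponent remains open. We also leave open the sharp complexity for $R_0\gg L/\rho$, and lower bounds for randomized methods.

\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
Denote the queries by $y_0,\dots,y_{N-1}$ and the output by $y_N$. After $y_t$ is issued, $t<N$, define $U$ on $W_{t+1}\ominus W_t$ with range orthogonal to $UW_t$ and to $y_0,\dots,y_t$. After the output, define $U$ on $W\ominus W_N$ in the same way. The dimension $d$ leaves room for these choices.

They ensure $U^\top y_t\in W_t$. Since
\[
\nabla f(y_t)=\mu y_t+U\bigl(\nabla F(U^\top y_t)-\mu U^\top y_t\bigr),
\]
both $f(y_t)$ and $\nabla f(y_t)$ depend only on $U|_{W_{t+1}}$. So the construction is consistent. Finally, $\|y_N-Ux^\star\|\ge\|U^\top y_N-x^\star\|\ge\operatorname{dist}(x^\star,W_N)$.
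\end{proof}

The function $f$ is the orthogonal sum of $F$ and $\frac\mu2\|\cdot\|^2$. It therefore belongs to $\F(\mu,L,\delta)$ or $\mathcal G(\mu,L,\rho)$ whenever $F$ does.

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
Let $x^{(n)}$ minimize the chain $F$ on $V_n$. Then $\frac\mu2\|x^{(n)}-w\|^2\le F(P_nw)-F(w)\to0$. Lemma~\ref{lem:rotate}, applied to $F|_{V_n}$, gives $\mathcal R_N\ge\|x^{(n)}-P_Nx^{(n)}\|/\|x^{(n)}\|$. The right side tends to $(1-a)^N$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{A frequency criterion}

Both methods have the form $A(\mathsf S)x+B(\mathsf S)g=0$, where $\mathsf S$ is the forward shift, $A$ and $B$ are real polynomials, $A$ is monic, $A(1)=0$, and $\deg B<\deg A$. They start with $x_t=x_0$ and $g_t=0$ for $t<0$. Fix $q\in(0,1)$ and put
\[
s=\frac{\zeta-q}{\zeta+q},\qquad \tau=\frac{1-q}{1+q},\qquad M(s)=\frac{s+\tau}{s+1}=\frac{1-q^2/\zeta}{1+q}.
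\]
The disc $|\zeta|<q$ corresponds to $\operatorname{Re}s<0$, and $\zeta=1$ corresponds to $s=\tau$. Suppose that
\[
-A(\zeta)/B(\zeta)=\mu'+\Lambda\varphi(s),\qquad \mu'<\mu,\quad \mu'+\Lambda>L .
\]
For $\omega>0$ and $\lambda\in[\mu,L-\delta]$, write
\[
\varphi(i\omega)=X-iY,\qquad
y=Y\frac{\operatorname{Im}M(i\omega)}{\operatorname{Re}M(i\omega)}=Y\frac{\omega(1-\tau)}{\omega^2+\tau},\qquad
\xi=\frac{\lambda-\mu'}\Lambda,\qquad d=\frac\delta\Lambda .
\]
For $\delta>0$ we have $0<\xi<\xi+d<1$.

\begin{lemma}[Frequency criterion]\label{lem:freq}
Let $\delta>0$, and assume the following.
\begin{enumerate}
\item[(i)] $B$ has no zero on $|\zeta|=q$. The polynomial $A+\mu'B$ has a simple zero at $q$ and its other zeros in $|\zeta|<q$. Moreover $\varphi'(0)<0$, $\varphi(\infty)=1$, and $Y>0$ for all $\omega>0$.
\item[(ii)] $\mathcal E:=(X-\xi)(X-\xi-d)+Y^2+dy>0$ for all $\omega>0$ and $\lambda\in[\mu,L-\delta]$.
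\end{enumerate}
Then $\|x_N-x^\star\|\le Cq^N\|x_0-x^\star\|$ on $\F(\mu,L,\delta)$, with $C$ independent of $f$ and $N$.
\end{lemma}

\begin{proof}
On the circle $|\zeta|=q$, the only real values of $\varphi$ are $0$ and $1$. Hence no zero of $A+\lambda B$ meets the circle for $\mu'<\lambda<\mu'+\Lambda$. Since $\varphi'(0)<0$, the zero at $q$ moves inside as $\lambda$ increases from $\mu'$. So all zeros lie in $|\zeta|<q$ for $\lambda\in[\mu,L-\delta]$. On the circle,
\begin{equation}\label{eq:fdi}
\operatorname{Re}\Bigl[M\,\frac{\varphi-\xi-d}{\varphi-\xi}\Bigr]=\frac{\mathcal E\operatorname{Re}M}{|\varphi-\xi|^2}>0 .
\end{equation}
This follows from (ii) for $\omega>0$, by conjugation for $\omega<0$, and directly for $\omega=0,\infty$. By compactness the left side has a uniform positive lower bound.

Translate so that $x^\star=0$, $h(0)=0$ and $\nabla h(0)=0$. Put $u_t=\nabla h(x_t)$, $z_t=x_t-u_t/\delta$ and $\phi_t=h(x_t)-\|u_t\|^2/(2\delta)\ge0$, with $z_{-1}=0$ and $\phi_{-1}=0$. The standard inequality
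\[
h(x')\ge h(x)+\ip{\nabla h(x)}{x'-x}+\tfrac1{2\delta}\|\nabla h(x')-\nabla h(x)\|^2
\]
gives $\ip{u_t}{z_t}\ge\phi_t$ and $\ip{u_t}{z_t-z_{t-1}}\ge\phi_t-\phi_{t-1}$. Combining these with weights $1-q^2$ and $q^2$ and summing,
\begin{equation}\label{eq:iqc}
\sum_{t=0}^Nq^{-2t}\ip{u_t}{z_t-q^2z_{t-1}}\ge q^{-2N}\phi_N\ge0 .
\end{equation}

Continue the linear recurrence beyond $N$ with $g_t=Hx_t+u_t$ and $u_t=0$ for $t>N$. Let $\hat u_t=q^{-t}u_t$ and $\hat x_t=q^{-t}x_t$. By the location of the zeros, $\hat x$ is the sum of a free response of $\ell^2$ norm at most $C\|x_0\|$ and a bounded causal convolution of $\hat u$. On the spectral value $\lambda$ of $H$, this convolution has symbol $1/(\Lambda(\varphi-\xi))$. The corresponding symbol for $z$ is $-\delta^{-1}(\varphi-\xi-d)/(\varphi-\xi)$.

By Parseval's identity and \eqref{eq:fdi}, the left side of \eqref{eq:iqc} is at most $-C^{-1}\|\hat u\|_{\ell^2}^2+C\|x_0\|\,\|\hat u\|_{\ell^2}$. Hence $\|\hat u\|_{\ell^2}$, and then $\|\hat x\|_{\ell^2}$, are at most a constant times $\|x_0\|$.
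\end{proof}

\subsection{The two methods}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For \eqref{eq:method} we have $B=\gamma\zeta(\zeta-q_2)$ and $A=(\zeta-q)(\zeta-q^2)(\zeta-q_1)-m\zeta(\zeta-q_2)$. Put $p=\nu/(1+\nu)$. Substituting $\zeta=q(1+s)/(1-s)$ gives
\[
\varphi(s)=\frac{s(s+\tau)(s+\nu)}{(s^2-1)(s+p)},\qquad
\mu'=\frac m\gamma,\qquad
\Lambda=\frac{2q(1+q)(1+2\nu)}{\gamma(1+\nu)^2}.
\]
The choice of $\gamma$ means that $\mu'+(\mu'+\Lambda)=\mu+L$. Since $A(1)=0$, $\tau^2=1/\kappa_\nu$ and $\nu/p=1+\nu$,
\[
\frac{\mu'}\Lambda=-\varphi(\tau)=\frac{2\tau^2(\tau+\nu)}{(1-\tau^2)(\tau+p)}<\frac{2\tau^2(1+\nu)}{1-\tau^2}=\frac{\mu}{L-\mu}.
\]
Therefore $\mu'<\mu$, $\mu'+\Lambda>L$, and $d<\vartheta:=\delta/(L-\mu)$.

Let $\Omega=\omega^2$, $\Pi=(1+\Omega)(p^2+\Omega)$ and $e=\nu-p=\nu p$. At $s=i\omega$, direct computation gives
\[
\operatorname{Re}M=\frac{\Omega+\tau}{\Omega+1},\qquad
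Y=\frac{\omega\,(e\Omega+\tau\Omega+\tau e)}\Pi,\qquad
\operatorname{Re}\frac\varphi M=\frac{\Omega^2}\Pi,\qquad
\Bigl|\frac\varphi M\Bigr|^2=\frac{\Omega(\Omega+\nu^2)}\Pi .
\]
In particular, condition (i) holds.

We next eliminate $\xi$ from condition (ii). We have $\mathcal E=y^2+Y^2-b_1b_2$, where $b_1=X-y-\xi$ and $b_2=\xi+d-X-y$, so $b_1+b_2=d-2y$. If $b_1b_2\le0$, then $\mathcal E>0$. If both factors are negative, then $b_1b_2\le(y-d/2)^2\le y^2$, and again $\mathcal E>0$. If both are positive, then $b_1<X-y$ and $b_2<1-X-y$, and so
\[
\frac{b_1b_2}{(X-y)(1-X-y)}\le\min\Bigl\{\frac{b_1}{X-y},\frac{b_2}{1-X-y}\Bigr\}\le\frac{d-2y}{1-2y}\le d .
\]
Now $(X-y)(1-X-y)=y^2+Y^2+Z$ with $Z=X-y-|\varphi|^2$. It therefore suffices to prove
\begin{equation}\label{eq:suff}
(1-d)(y^2+Y^2)>dZ .
\end{equation}

From $Y\ge e\omega\operatorname{Re}M/(p^2+\Omega)$ we get
\[
y^2+Y^2=\frac{|M|^2Y^2}{(\operatorname{Re}M)^2}\ge e^2\frac{|M|^2\Omega}{(p^2+\Omega)^2}.
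\]
From $X-y=|M|^2\operatorname{Re}(\varphi/M)/\operatorname{Re}M$ and $\Omega/\operatorname{Re}M\le1+\Omega$ we get
\[
Z=\frac{|M|^2\Omega}\Pi\Bigl(\frac\Omega{\operatorname{Re}M}-\Omega-\nu^2\Bigr)\le(1-\nu^2)\frac{|M|^2\Omega}{(p^2+\Omega)^2}.
\]
Thus \eqref{eq:suff} holds if $d<e^2/(e^2+1-\nu^2)$. Since $e=\nu^2/(1+\nu)$, this fraction equals $\nu^4/(1+2\nu-2\nu^3)=\vartheta$. Lemma~\ref{lem:freq} applies. Finally, $-\log q\ge2/\sqrt{\kappa_\nu}$ and $\kappa_\nu\le2(1+\nu)\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
Fix $b\in(0,1)$ with $b^2>D/(1+D)$, that is, $b^2/(D(1+b))+b>1$. Fix a small $\epsilon>0$ and put $\Lambda=(1+\epsilon)L$ and $\mu'=(1-\epsilon)\mu$. Define $\tau$, and hence $q$, by $\Lambda(1+b)\tau^2=\mu'(1-\tau^2)$. Take
\[
\varphi(s)=\frac{s(s+b\tau)}{s^2-1}.
\]
This corresponds to $B=\gamma\zeta$ and $A=(\zeta-q)(\zeta-q')-\mu'B=(\zeta-1)(\zeta-qq')$, where $q'=q(1-b\tau)/(1+b\tau)$ and $\gamma=4q/(\Lambda(1+b\tau))$. It is the heavy ball with momentum $qq'$ and stepsize $\gamma$. Condition (i) holds, and with $\Omega=\omega^2$,
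\[
X=\frac\Omega{1+\Omega},\qquad Y=\frac{b\tau\omega}{1+\Omega},\qquad d=\frac{D(1+b)\tau^2}{(1-\epsilon)(1-\tau^2)}.
\]

We check (ii) as $\kappa\to\infty$, so that $\tau\to0$. If $\Omega\le\epsilon\tau$, then $\mathcal E\ge Y^2+dy-dX$ gives, uniformly,
\[
\frac{\mathcal E}{dX}\ge\frac{(1-\epsilon)b^2}{D(1+b)}+\frac b{1+\epsilon}-1-o(1),
\]
which is positive when $\epsilon$ is small. If $\epsilon\tau\le\Omega\le1/\epsilon$, then $Y^2$ is at least a constant times $\tau^3$, while $d^2=O(\tau^4)$. Hence $\mathcal E\ge Y^2-d^2/4>0$. If $\Omega\ge1/\epsilon$, then $X\ge L/\Lambda>\xi+d$, so $\mathcal E>0$.

Lemma~\ref{lem:freq} gives an exponent of at least $2\tau\sqrt\kappa$, which tends to $2\sqrt{(1-\epsilon)/((1+\epsilon)(1+b))}$. Let $\epsilon\downarrow0$ and then $b\downarrow\sqrt{D/(1+D)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:chain}}\label{app:chain}

This appendix proves Theorem~\ref{thm:chain}, in the notation of Section~\ref{sec:chain}. We obtain the constant $2-30\epsilon$, which suffices after renaming $\epsilon$. Constants $C$ depend only on $\epsilon$ and may change from line to line. Products and quotients of sequences are taken entrywise.

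\subsection{A local norm}

For real or complex sequences indexed by $\mathbb Z$, put
\[
\|y\|_*^2=\sup_s\sum_j\eta_j\Bigl|\frac{y_{s+j}}{w_{s+j}}\Bigr|^2,\qquad
(Dy)_s=y_s-y_{s+1},\qquad
S(y,y')_s=\sum_j\eta_jy_{s+j}y'_{s+j}.
\]
In this norm, points $x$ carry the extension $x_s=w_s$ for $s\le0$, while directions and gradients are extended by zero. We have $\|w\|_*=1$ and $\|m\|_*\le\|x\|_*$. For $k=0,1,2$,
\begin{equation}\label{eq:smooth}
|D^kKy|\le Ca^k\|y\|_*\,w,\qquad |D^kS(y,y')|\le Ca^k\|y\|_*\|y'\|_*\,w^2,
\end{equation}
and one can take $C=1$ when $k=0$.

For $k=0$ this is the Cauchy--Schwarz inequality, using $(Ky)_s/w_s=\sum_j\eta_jy_{s-j}/w_{s-j}$ and $\eta_j=\eta_{\ell-j}$. For $k=1,2$, move the differences onto the kernels. The $k$-th differences of $\eta_j$ and $\eta_jq^j$ are bounded by $Ca^{k+1}$ and vanish for $|j|>2\ell$. Since $\eta_j\ge1/\ell$ on the middle half of its support, we also have
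\begin{equation}\label{eq:window}
\sum_{|j|\le2\ell}|y_{s+j}|^2\le Ca^{-1}w_s^2\|y\|_*^2 .
\end{equation}
Cauchy--Schwarz now gives \eqref{eq:smooth}.

\subsection{The maximizing tension}

Let $x\in V_n$ with $\|x\|_*<1+8\epsilon$. For $s>n$ we have $p_s=m_s=0$, and $\alpha_s$ always depends only on earlier tensions. So the variables $u_s$ with $s>n$ enter \eqref{eq:G} only through $-u_s^2/2$, and they vanish at the maximum. The stationarity equations are
\begin{equation}\label{eq:stat}
u_s=p_s-\alpha_sm_s+\sigma_s\quad(s\ge0),\qquad \sigma=\frac{\theta}{2w}S(m,u).
\end{equation}
Equivalently, $u=p-\frac{\theta g}2m+\mathcal K_xu$ on $s\ge0$, where
\[
\mathcal K_xy=\frac\theta{2w}\bigl(m\,Ky+S(m,y)\bigr).
\]
By \eqref{eq:smooth} with $k=0$,
\begin{equation}\label{eq:contract}
\|\mathcal K_xy\|_*\le\theta(1+8\epsilon)\|y\|_*\le(1-\epsilon)\|y\|_* .
\end{equation}

We shall use the following fact twice: the Euclidean norm of a real symmetric matrix equals its spectral radius, and so is at most its operator norm with respect to $\|\cdot\|_*$. The compression of $\mathcal K_x$ to the indices $0,\dots,n$ is symmetric, and the sum in \eqref{eq:G} has Hessian $\mathcal K_x-I$ in these variables. The sum is therefore strictly concave, and its maximizer $u=u(x)$ is the unique solution of \eqref{eq:stat}. By \eqref{eq:contract}, $u(x)$ extends holomorphically to
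\[
\mathcal D_n=\{x\in\mathbb C^n:\|x\|_*<1+8\epsilon\}.
\]
On the real points of $\mathcal D_n$, the function $G$ is smooth. It is convex as a supremum of affine functions, and
\begin{equation}\label{eq:gradG}
\partial_iG=u_i-u_{i-1}-\tfrac12(\alpha_iu_i+\alpha_{i-1}u_{i-1}),\qquad i\ge1 .
\end{equation}
If $x\in V_t$, then $u_s=0$ for $s>t$, so $\nabla G(x)\in V_{t+1}$.

\subsection{Distance from the quadratic chain}

Put $\Phi=G-\frac12\sum_{s\ge0}p_s^2$ and $z=u-p$. Insert \eqref{eq:stat} into \eqref{eq:gradG} and use $m_i+p_i/2=x_i=m_{i-1}-p_{i-1}/2$. This gives
\begin{equation}\label{eq:gradPhi}
\partial_i\Phi=-(\alpha_i-\alpha_{i-1})x_i+(\sigma_i-\sigma_{i-1})-\tfrac12(\alpha_iz_i+\alpha_{i-1}z_{i-1}).
\end{equation}
We estimate the right side for complex $x\in\mathcal D_n$. Two identities remove the undifferentiated stretch:
\[
Kp=DKx,\qquad S(m,p)=\tfrac12DS(x,x).
\]
With \eqref{eq:smooth} they give $\|\mathcal K_xp\|_*\le Ca$. For $s<0$ we have $z_s=(g-a)w_s$. For $s\ge0$ we have $z=-\frac{\theta g}2m+\mathcal K_xp+\mathcal K_xz$. If $z^+$ is the part of $z$ on $s\ge0$, then \eqref{eq:contract} yields $\|z^+\|_*\le Ca+(1-\epsilon)(\|z^+\|_*+a)$. Hence $\|z\|_*\le Ca$.

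Now $Ku=DKx+Kz$ and $S(m,u)=\frac12DS(x,x)+S(m,z)$. Using \eqref{eq:smooth} and $|D(1/w)|\le Ca/w$, we obtain
\[
|\alpha|\le Ca,\qquad|D\alpha|\le Ca^2,\qquad|D\sigma|\le Ca^2w .
\]
Then \eqref{eq:gradPhi} gives
\begin{equation}\label{eq:first}
\|\nabla\Phi(x)\|_*\le Ca^2\qquad(x\in\mathcal D_n).
\end{equation}

Let $x\in V_n$ be real with $\|x\|_*\le1+7\epsilon$. The ball of radius $\epsilon$ about $x$ lies in $\mathcal D_n$. Cauchy's estimates for the holomorphic map $\nabla\Phi$ give, for $v,v'\in V_n$,
\[
\|\nabla^2\Phi(x)v\|_*\le Ca^2\|v\|_*,\qquad\|\nabla^3\Phi(x)[v,v']\|_*\le Ca^2\|v\|_*\|v'\|_* .
\]
The matrices $\nabla^2\Phi(x)$ and $\nabla^3\Phi(x)[v]$ are real and symmetric. Also $\|v\|_*\le\sqrt{2/\ell}\,\|v\|/w_n\le C\|v\|/r_n$. So, in Euclidean norms on $V_n$,
\begin{equation}\label{eq:higher}
\|\nabla^2\Phi(x)\|\le Ca^2,\qquad\|\nabla^3\Phi(x)\|\le Ca^2/r_n .
\end{equation}

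\subsection{Extension to the whole space}

Partition $\mathbb Z$ into consecutive blocks $B$ of length $\ell'=\lceil\epsilon^2/a\rceil$, one of which starts at $1$. Put $r_B=\|w_B\|$. If $\|x_B\|\le(1+2\epsilon)r_B$ for all $B$, then
\begin{equation}\label{eq:blocks}
\|x\|_*^2\le(1+2\epsilon)^2q^{-2\ell'}(1+4\ell'/\ell)\le(1+7\epsilon)^2 .
\end{equation}
Indeed, the sum of $|x_s/w_s|^2$ over a block is at most $(1+2\epsilon)^2q^{-2\ell'}\ell'$. Moreover, $\eta$ has total variation at most $4/\ell$, so $\sum_B\ell'\max_B\eta\le1+4\ell'/\ell$ for every translate of $\eta$.

Choose a smooth nondecreasing function $\chi\le1+2\epsilon$ that is eventually constant and satisfies $\chi(t)=t$ for $t\le1+\epsilon$. Choose a smooth convex function $\psi$ with $\psi=0$ on $[0,1]$ and $\psi'=1$ on $[(1+\epsilon)^2,\infty)$. On $\R^{\ell'}$ let $\pi(\xi)=\chi(\|\xi\|)\xi/\|\xi\|$. The first three derivatives of $\pi$, and the second and third derivatives of $\xi\mapsto\psi(\|\xi\|^2)$, are bounded by $C$ independently of $\ell'$. For finitely supported $x$, define
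\[
\Pi(x)_B=r_B\,\pi(x_B/r_B),\qquad
\Psi(x)=\Phi(\Pi(x))+\Gamma a^2\sum_Br_B^2\,\psi\bigl(\|x_B\|^2/r_B^2\bigr),
\]
\[
F_1(x)=\tfrac12\sum_{s\ge0}p_s^2+\Psi(x)+\tfrac12\mu_*\|x\|^2,\qquad\mu_*=\frac{ag}q .
\]
Here $B$ runs over the blocks of positive indices, and $\Gamma=\Gamma(\epsilon)$ is chosen below. Note that $(2-28\epsilon)a^2\le\mu_*\le3a^2$.

By \eqref{eq:blocks}, the bounds \eqref{eq:first} and \eqref{eq:higher} hold at $\Pi(x)$. With \eqref{eq:window}, the first of them gives $\|(\nabla\Phi)_B\|\le Ca^2r_B$ there. Every block that meets $\{1,\dots,n\}$ has $r_B\ge r_n/C$. The chain rule then gives, on all of $V_n$,
\begin{equation}\label{eq:Psi}
\|\nabla^2\Psi\|\le Ca^2,\qquad\|\nabla^3\Psi\|\le Ca^2/r_n .
\end{equation}

To check convexity, fix $x,v\in V_n$. Let $v^\circ$ be the part of $v$ on the blocks with $\|x_B\|>(1+\epsilon)r_B$. On the other blocks, $\pi'=I$ and $\pi''=0$. The penalty is convex, and its Hessian is $2\Gamma a^2I$ on the blocks of $v^\circ$. Hence, with $C$ independent of $\Gamma$,
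\[
\nabla^2\Psi(x)[v,v]\ge\nabla^2\Phi(\Pi(x))[v,v]-Ca^2\|v\|\|v^\circ\|+2\Gamma a^2\|v^\circ\|^2 .
\]
Choose $\Gamma$ so large that the last two terms sum to at least $-\epsilon a^2\|v\|^2$. Let $J$ be the constant Hessian of $\frac12\sum_{s\ge0}p_s^2$, so $0\preceq J\preceq4I$. Since $J+\nabla^2\Phi=\nabla^2G\succeq0$ at $\Pi(x)$, we obtain
\begin{equation}\label{eq:hess}
\nabla^2F_1(x)\succeq(\mu_*-\epsilon a^2)I,\qquad\|\nabla^2F_1(x)-J\|\le Ca^2 .
\end{equation}
These bounds are uniform in $n$. So $F_1$ and $\nabla F_1$ extend continuously to $\ell^2$.

The map $\Pi$ preserves each $V_t$. The matrix $\pi'(\xi)$ is a linear combination of $I$ and $\xi\xi^\top$, and the gradient of the penalty on a block is a multiple of $x_B$. Since $\nabla\Phi(V_t)\subset V_{t+1}$, it follows that $\nabla F_1(V_t)\subset V_{t+1}$.

\subsection{The minimizer and the Hessian band}

For $x=w$ and $u=gw$ we have $\alpha=0$, $p=aw$ and $\sigma=\frac14\theta\beta(1+q)gw$. So \eqref{eq:stat} holds by the definition of $g$. For $x=P_nw$, the sequence $gw$ truncated after index $n$ satisfies \eqref{eq:stat} except at $n-\ell\le s\le n$, where the residual is at most $Cw_n$. Since $\|(I-\mathcal K_x)^{-1}\|\le1/\epsilon$, we get $u(P_nw)\to gw$ coordinatewise.

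At $P_nw$, the map $\Pi$ is locally the identity and the penalty has zero gradient. By \eqref{eq:gradG},
\[
\partial_iF_1(w)=\lim_{n\to\infty}\partial_iF_1(P_nw)=g(w_i-w_{i-1})+\mu_*w_i=0 .
\]
Thus $F_1$ is an $a$-chain.

We now find a single operator $H$ below all the Hessians. For finitely supported $x$, regard $E=\nabla^2F_1(x)-(\mu_*-\epsilon a^2)I$ as a bounded operator on $\ell^2$. By \eqref{eq:hess}, $E\succeq0$ and $\|E-J\|\le C_1a^2$ for some $C_1\ge3$. Put $\lambda_0=(C_1+C_1^2/\epsilon)a^2$. Split $v=v_-+v_+$ along the spectral subspaces of $J$ for $[0,\lambda_0]$ and $(\lambda_0,\infty)$. Since $\ip{v_-}{Ev_-}\ge0$ and $\ip{v_-}{Jv_+}=0$,
\begin{align*}
\ip v{Ev}&\ge-2C_1a^2\|v_-\|\|v_+\|+\ip{v_+}{(J-C_1a^2)v_+}\\
&\ge\ip v{(J-\lambda_0)_+v}-\epsilon a^2\|v\|^2 .
\end{align*}
So $H=(\mu_*-2\epsilon a^2)I+(J-\lambda_0)_+$ satisfies $H\preceq\nabla^2F_1(x)\preceq H+Ca^2I$. For small $a$ it also satisfies $(2-30\epsilon)a^2I\preceq H\preceq4I$. By density,
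\[
F_1\in\F\bigl((2-30\epsilon)a^2,\ 4+Ca^2,\ Ca^2\bigr).
\]

Finally, let $n\ge1/a$, and let $x^{(n)}$ minimize $F_1$ on $V_n$. The Lipschitz bound for the Hessian is \eqref{eq:Psi}. Put $v_s=w_s$ for $s>n$ and $v_s=w_{n+1}(1-a(n+1-s))_+$ for $0\le s\le n$. Then $v_0=0$, $w-v\in V_n$, $\|v\|\le Cr_n$ and $\ip v{Jv}\le Ca^2r_n^2$. By \eqref{eq:hess},
\[
\tfrac12a^2\|x^{(n)}-w\|^2\le F_1(w-v)-F_1(w)\le\tfrac12\ip v{(J+Ca^2I)v}\le Ca^2r_n^2 .
\]
This completes the proof of Theorem~\ref{thm:chain}. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
With the convention $x_0=1$, take
\[
F_0(x)=\tfrac12\sum_{s\ge0}(x_s-x_{s+1})^2+\frac{a^2}{2(1-a)}\|x\|^2 .
\]
Its Hessian is tridiagonal, $\nabla F_0(0)\in V_1$, and $\nabla F_0(w)=0$.

For $F_2$, let $e_t$ be the coordinate vectors, put $\Lambda=1-a^2$, and define
\[
u^t=-a^2P_tw-aw_{t+1}e_{t+1},\qquad b_t=-\frac{a^2r_t^2}{1+a}\qquad(t\ge0).
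\]
The pairs $(u^t,b_t)$ converge to $(-a^2w,0)$, so their closed convex hull $\mathcal C$ is compact. Let
\[
h(x)=\max_{(u,b)\in\mathcal C}\Bigl\{\ip ux-\frac{\|u\|^2}{2\Lambda}-b\Bigr\},\qquad F_2(x)=2a^2\|x\|^2+4h(x).
\]
The function $h$ is the conjugate of a $(1/\Lambda)$-strongly convex function. So it is convex, its gradient is $\Lambda$-Lipschitz, and $\nabla h(x)$ is the maximizing $u$. A pair $(u,b)\in\mathcal C$ is the maximizer if and only if
\begin{equation}\label{eq:kkt}
\ip{u^j-u}{x-u/\Lambda}\le b_j-b\qquad\text{for all }j .
\end{equation}
For $x=w$ and $(u,b)=(-a^2w,0)$, the left side is $(a^2r_j^2-aw_{j+1}^2)/\Lambda$. This equals $b_j$, because $w_{j+1}^2=a(2-a)r_j^2$. Hence $\nabla F_2(w)=0$.

For $x\in V_t$, let $(u,b)$ be the maximizer over the convex hull of the pairs with $j\le t$. Then \eqref{eq:kkt} holds for $j\le t$. The vector $x-u/\Lambda$ lies in $V_{t+1}$, and its coordinate $t+1$ lies in $[0,aw_{t+1}/\Lambda]$. For $j>t$, the vector $u^j-u^t$ vanishes on the first $t$ coordinates and equals $a(1-a)w_{t+1}$ on the next one. Therefore
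\[
\ip{u^j-u^t}{x-u/\Lambda}\le\frac{a^2w_{t+1}^2}{1+a}=b_{t+1}-b_t\le b_j-b_t .
\]
Adding \eqref{eq:kkt} for $j=t$ shows that it holds for all $j$. So $\nabla h(x)=u\in V_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds on $c$ follow from Theorems~\ref{thm:three} and~\ref{thm:hb}, using the monotonicity of the classes in $\delta$ and the continuity of the bounds. For the upper bounds we exhibit $a$-chains in $\F(\mu,L,\delta)$. Corollary~\ref{cor:chain} then gives $c\le-\sqrt\kappa\log(1-a)$.

(a) Take $F_1$ and $C$ from Theorem~\ref{thm:chain} with $\epsilon=1/2$, and put $\lambda=\min\{D,1\}/(2C)$. Define $a$ by $\mu(4+Ca^2)=L(1+\lambda/2)a^2$. The chain
\[
\frac L{4+Ca^2}\bigl((1-\lambda)F_0+\lambda F_1\bigr)
\]
belongs to $\F(\mu,L,\lambda C\mu)$, and eventually $\lambda C\mu\le\delta$. Since $a\sqrt\kappa\to2/\sqrt{1+\lambda/2}$, the bound holds with $c_0=1/(4C)$.

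(b) Fix $\epsilon\in(0,1)$, take the corresponding $F_1$ and $C$, and put $\lambda=(1-\epsilon)\vartheta$. Define $a$ by $\mu(4+Ca^2)=L(2-\epsilon)(1+\lambda)a^2$. The chain
\[
\frac L{4+Ca^2}\bigl((1-\lambda)F_1+\lambda F_2\bigr)
\]
has first parameter at least $\mu$, because $(1-\lambda)(2-\epsilon)+4\lambda\ge(2-\epsilon)(1+\lambda)$. Its second parameter is at most $L$, and its third is at most $\lambda L+C\mu$. The last quantity is eventually at most $\delta$, both when $\vartheta=0$ and when $\vartheta>0$. Since $a^2\kappa\to4/((2-\epsilon)(1+\lambda))$, letting $\epsilon\downarrow0$ proves the bound.

For the equivalences, pass to subsequences along which $\delta/\mu\to D\in[0,\infty]$ and $\delta/L\to\vartheta\in[0,1]$. By (a) and (b), the limit points of $c$ lie in the following sets:
\[
\begin{array}{c|c|c|c|c}
D=0&0<D<\infty&D=\infty,\ \vartheta=0&0<\vartheta<1&\vartheta=1\\ \hline
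\{2\}&(\sqrt2,2)&\{\sqrt2\}&(1,\sqrt2)&\{1\}
\end{array}
\]
The five cases are exhaustive and the five sets are disjoint.
\end{proof}

\section{Proofs for Section~\ref{sec:lip}}\label{app:lip}

Constants $C$ again depend only on $\epsilon$, and $\kappa$ is large in terms of $\epsilon$.

\subsection{The heavy-ball energy}

\begin{proof}[Proof of Theorem~\ref{thm:hblip}]
Normalize $x^\star=0$ and $f(0)=0$. Put $\mu'=(1-q)(1-q^2)/\gamma$. For large $\kappa$ we have $\mu'\le(1-\epsilon)\mu$. So $\tilde f=f-\frac{\mu'}2\|\cdot\|^2$ is $L$-smooth and $\epsilon\mu$-strongly convex, with minimizer $0$. Write
\[
\tilde f_t=\tilde f(x_t),\qquad u_t=\nabla\tilde f(x_t),\qquad v_t=x_t-x_{t-1},\qquad d_t=x_t-q^2x_{t-1},\qquad\alpha=\frac{2q}{1+q}.
\]
The iteration reads $d_{t+1}-qd_t=-\gamma u_t$. Comparing the coefficients of $x_{t+1}$, $x_t$ and $x_{t-1}$ then gives
\[
d_{t+1}+qd_t=\alpha(v_{t+1}+q^2v_t)+4q(1-q)x_t-\frac{1-q}{1+q}\gamma u_t .
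\]
Define $E_t=\|d_t\|^2/(2\gamma)+\alpha\bigl(\tilde f_t-\frac12\ip{u_t}{v_t}\bigr)$. Taking the inner product of the last two identities yields
\begin{align*}
E_{t+1}-q^2E_t={}&\alpha\Bigl[\tilde f_{t+1}-\tilde f_t-\tfrac12\ip{u_t+u_{t+1}}{v_{t+1}}\Bigr]\\
&-2q(1-q)\Bigl[\ip{u_t}{x_t}-\tilde f_t-\frac{\gamma\|u_t\|^2}{4q(1+q)}\Bigr].
\end{align*}
The first bracket is the error of the trapezoidal rule, so it is at most $\rho\|v_{t+1}\|^3/12$. The second is nonnegative, because $\ip{u_t}{x_t}\ge\tilde f_t+\|u_t\|^2/(2L)$ and $\gamma\le2q(1+q)/L$.

Next, $q^2v_t=d_t-(1-q^2)x_t$ and $\ip{u_t}{x_t}\ge0$. Hence $\ip{u_t}{v_t}\le q^{-2}(2L\tilde f_t)^{1/2}\|d_t\|$. Since $\sqrt{\alpha\gamma L}\le2(1-\epsilon)q^2$, it follows that
\[
E_t\ge\epsilon\bigl(\|d_t\|^2/(2\gamma)+\alpha\tilde f_t\bigr).
\]
Consequently $\mu\|x_t\|^2$, $L\|v_t\|^2$ and $\|u_t\|^2/L$ are at most $CE_t$. So is $L\|v_{t+1}\|^2$, because $v_{t+1}=q^3v_t-\gamma u_t-\gamma\mu'x_t$. Therefore
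\[
E_{t+1}\le\bigl(q^2+C\rho L^{-3/2}E_t^{1/2}\bigr)E_t .
\]
Initially $E_0\le\mu'\|x_0\|^2+\tilde f_0\le2f(x_0)$. If the constant in the hypothesis is large enough, the factor above is at most $q^2+\epsilon a\le e^{-2(1-\epsilon)a}$ at $t=0$, and by induction at every $t$. The bound $\mu\|x_N\|^2\le CE_N$ finishes the proof.
\end{proof}

\subsection{The two-phase complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
It suffices to prove the bounds with factors $1\pm O(\epsilon)$, for $\epsilon<1/10$.

\smallskip\noindent\emph{Upper bound.}
After $k$ calls, Nesterov's method has function gap at most $4LR_0^2/(k+2)^2$ \cite[Sec.~2.2.1]{Nes04}. So $C\sqrt\kappa$ calls reduce the gap to any prescribed constant multiple of $\mu R_0^2\le\mu L^2/\rho^2$. Theorem~\ref{thm:hblip} then reaches distance $R=\epsilon^2\bar R$ within
\[
(1+O(\epsilon))\sqrt{\kappa/2}\,\log(R_0/\bar R)+C\sqrt\kappa
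\]
further calls. If $\bar R=R_1$, we are done. Otherwise $\rho R\le\epsilon^2\mu$, and we restart with the classical Chebyshev recurrence. By \cite[Corollary~5.4 and Remark~5.5]{PT1}, if its iterates $x_0,\dots,x_{N-1}$ lie within $R$ of $x^\star$ and $\rho R\le2\mu$, then
\[
\frac{\|x_N-x^\star\|}{\|x_0-x^\star\|}\le\frac{T_N\bigl(1+\frac{\rho R}{L-\mu}\bigr)}{T_N\bigl(1+\frac{2\mu}{L-\mu}\bigr)}
\le2\exp\Bigl(-\frac{2N}{\sqrt\kappa}\Bigl(1-\sqrt{\frac{\rho R}{2\mu}}\Bigr)\Bigr),
\]
where $T_N$ is the Chebyshev polynomial. The middle term is at most $1$, so the hypothesis holds for every $N$ by induction. Hence $(1+O(\epsilon))\frac12\sqrt\kappa\log(\bar R/R_1)+C\sqrt\kappa$ more calls suffice.

\smallskip\noindent\emph{Lower bound.}
A rescaled quadratic chain $F_0$ gives $\mathcal N\ge(1-\epsilon)\frac12\sqrt\kappa\log(R_0/R_1)-C\sqrt\kappa$, by the proof of Corollary~\ref{cor:chain}. This is enough when $R_0/\bar R$ is bounded by a constant. So assume that $R_0/\bar R$ exceeds a large constant; in particular $\bar R\ge\mu/\rho$. We attach a hard quadratic near the end of a truncated chain $F_1$.

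Put $\mu_1=(1+\epsilon)\mu$ and $L_1=L-\epsilon\mu$. Apply Theorem~\ref{thm:chain} with a suitable $a=(\sqrt2+O(\epsilon))/\sqrt\kappa$, and rescale values and arguments. This gives a $\mu_1$-strongly convex, $L_1$-smooth function $\hat F$ with the chain property and a minimizer $\hat w$ of norm $R_0/2$. Let $\hat r_t=\|\hat w-P_t\hat w\|=(1-a)^tR_0/2$. There is $C_1=C_1(\epsilon)\ge1$ such that, for $n\ge1/a$, the restriction $\hat F|_{V_n}$ has a $(C_1\mu/\hat r_n)$-Lipschitz Hessian and a minimizer $x^{(n)}$ within $C_1\hat r_n$ of $\hat w$.

Let $n$ be the largest index with $\hat r_n\ge C_1\bar R$, and let $k$ be the largest index with $\hat r_k\ge8C_1\hat r_n$. Both exist and are nonnegative by our assumption, and $n\ge1/a$. The Hessian of $\hat F|_{V_n}$ is $\rho$-Lipschitz, and
\begin{equation}\label{eq:k}
k\ge(1-O(\epsilon))\sqrt{\kappa/2}\,\log(R_0/\bar R)-C\sqrt\kappa .
\end{equation}

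Fix a method with $N$ calls that guarantees accuracy $R_1$, and put $j=\max\{N-k,0\}$. By a classical formula of Chebyshev \cite{Ach56}, the error of best uniform approximation of $1/\lambda$ on $[\mu_1,L_1]$ by polynomials of degree at most $j$ is
\[
\mathsf E_j=\frac{L_1-\mu_1}{2L_1\mu_1}\Bigl(\frac{\sqrt{L_1}-\sqrt{\mu_1}}{\sqrt{L_1}+\sqrt{\mu_1}}\Bigr)^j .
\]
The $j+2$ alternation points carry probability weights for which the error function is orthogonal to all such polynomials. Let $Q$ be the diagonal matrix of these points, and let $b$ be the unit vector of square roots of the weights. Then $Q^{-1}b$ has distance $\mathsf E_j$ from $\operatorname{span}\{b,\dots,Q^jb\}$.

Let $e$ be the unit vector along $(P_n-P_k)\hat w$. On $V_n\times\R^{j+2}$ define
\[
F(x,y)=\hat F(x)+\tfrac12\ip y{Qy}-\epsilon\mu\ip ex\ip by .
\]
The coupling is quadratic with Hessian of norm $\epsilon\mu$, so $F\in\mathcal G(\mu,L,\rho)$. Let $(x^\star,y^\star)$ be its minimizer and put $\xi=\ip e{x^\star}$. Stationarity and strong convexity give
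\[
y^\star=\epsilon\mu\xi\,Q^{-1}b,\qquad\|y^\star\|\le\epsilon|\xi|,\qquad\|x^\star-x^{(n)}\|\le\epsilon^2|\xi| .
\]
We have $\frac78\hat r_k\le\ip e{\hat w}\le\hat r_k$ and $\|x^{(n)}-\hat w\|\le\hat r_k/8$. Hence $\frac12\hat r_k\le\xi\le\frac54\hat r_k$ and $\|(x^\star,y^\star)\|\le R_0$.

The subspaces
\[
W_t=V_t\times\{0\}\quad(t\le k),\qquad W_{k+i}=V_n\times\operatorname{span}\{b,\dots,Q^ib\}\quad(i\ge1)
\]
satisfy $\nabla F(W_t)\subset W_{t+1}$, because $e\perp V_k$. Apply Lemma~\ref{lem:rotate}. If $N\le k$, the error is at least $\xi\ge4\bar R>R_1$, which is impossible. So $N>k$ and $R_1\ge\epsilon\mu\xi\,\mathsf E_{N-k}$. This gives
\[
N-k\ge(1-O(\epsilon))\tfrac12\sqrt\kappa\log(\bar R/R_1)-C\sqrt\kappa .
\]
Adding \eqref{eq:k} completes the proof.
\end{proof}

\end{document}
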